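\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\feq}{\mathbf{f}_{\mathrm{eq}}}
\newcommand{\tb}{\bar{\theta}}

\title{Exact Worst-Case Tracking Error of Quadrotor Thrust Laws under Isotropic LQR Control and Bounded Tilt Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Johnson and Beard observed that a quadrotor follows more aggressive trajectories when its thrust is the norm of the desired force instead of the projection of that force onto the rotor axis. We ask which law is better in the worst case, when the thrust does not saturate and the tilt error is arbitrary within a bound $\tb<90^\circ$. For an LQR position controller with integral action and the same diagonal weights on every axis, we find the exact tilt margin of each law and its exact $L_2$ gain from feedforward force to position error. The tilt margin of the norm law equals the phase margin. The norm law has the least gain among all laws that scale the thrust down by a function of the tilt error, and it improves on projection by a factor of at least $\cos(\tb/2)/\cos\tb$, which is sharp. For unequal diagonal weights we give bounds that become exact in the limit of heavy damping.
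\end{abstract}

\section{Introduction}

A cascaded quadrotor controller has to turn a desired force vector into a scalar thrust while the rotors point in a somewhat different direction. Three kinds of rule are common. The first projects the desired force onto the rotor axis~\cite{Lee2010,Mellinger2011}, which gives the smallest instantaneous force error. The second reduces the thrust by some other function of the attitude error~\cite{Invernizzi2017,Partial2023}, on the grounds that misdirected thrust is harmful. The third makes no reduction and uses the norm of the desired force.

Johnson and Beard~\cite{Johnson2021} combine the norm law with an LQR position controller and a logarithmic attitude controller. They report, as an empirical finding, that it handles considerably more aggressive trajectories than projection does. In contrast, \cite{Partial2023} cautions that the norm law may cause instability at large attitude errors. This raises a question that does not seem to have been studied: given an attitude loop of known accuracy, which thrust law guarantees the smallest position error over all trajectories?

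Existing analyses give sufficient conditions and upper bounds. Lyapunov estimates for projection appear in~\cite{Lee2010,Lee2011}. For the norm law, \cite{Lopez2025} derives a differential inequality whose decay rate is positive for attitude errors below about $41^\circ$. Guaranteed error bounds are computed in~\cite{Schitz2026} by treating thrust misalignment as a disturbance. Upper bounds alone cannot rank two laws.

The closest general tools come from absolute stability theory. LQR loops have a phase margin of at least $60^\circ$, and the underlying inequality also covers time-varying perturbations~\cite{Kalman1964,Safonov1977}. Scaled relative graphs bound the gain of a feedback loop by a distance in the complex plane~\cite{Ryu2022,Chaffey2021}, and our upper bounds use this idea. Our lower bounds owe something to the fact that stability tests can become exact for complex or vector-valued signals~\cite{Hinrichsen1992,Kharitenko2022}. Here the extremal signals must lie in three dimensions and obey the thrust law at every instant.

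In this paper, we answer the question for the position controller of~\cite{Johnson2021} with the same diagonal weights on every axis. We assume unsaturated thrust and a tilt error that varies arbitrarily within a bound below $90^\circ$. For the projection law, the norm law and a third law that increases the thrust, we determine exactly which tilt bounds are tolerated and the worst-case $L_2$ gain to position error. We then prove that no law which scales the thrust down by a function of the tilt error can improve on the norm law. For unequal diagonal weights we obtain two-sided bounds. Applied to the simulation weights of~\cite{Johnson2021}, our results give a range of tilt bounds that the norm law tolerates and projection does not.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and the complex modulus, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb{R})$. Also $j=\sqrt{-1}$ and $x_+=\max(x,0)$.

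Let $\ba\neq\bb$ be vectors in a real inner product space, with lengths $a,b$ and angle $\psi\in[0,\pi]$ between them. Their difference $\bd=\ba-\bb$ has length $d=|a-be^{j\psi}|$. Define
\begin{equation}
    z=x+jy=\frac{a}{a-be^{j\psi}} .
    \label{eq:z}
\end{equation}
Identifying a plane that contains both vectors with $\mathbb{C}$ shows that
\begin{equation}
    \ba=x\bd+\ba_\perp,
    \label{eq:split}
\end{equation}
where $\ba_\perp$ is orthogonal to $\bd$ and has length $yd$. For $\lambda>0$ and $0<\theta<\pi/2$, the number
\begin{equation}
    \zeta(\lambda,\theta)=\frac{1}{1-\lambda e^{j\theta}}
    \label{eq:zeta}
\end{equation}
has positive imaginary part. Subtracting \eqref{eq:zeta} from \eqref{eq:z} and using $|be^{j\psi}-\lambda ae^{j\theta}|=|be^{j\theta}-\lambda ae^{j\psi}|$ gives
\begin{equation}
    d\,|z-\zeta(\lambda,\theta)|
    =\frac{|be^{j\theta}-\lambda ae^{j\psi}|}{|1-\lambda e^{j\theta}|}.
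    \label{eq:identity}
\end{equation}

\section{Quadrotor Dynamics}

We use the translational model of~\cite{Johnson2021}, in units where the mass is one. With thrust $T$ and attitude $\mathbf{R}_b^i\in\text{SO}(3)$, the rotors produce the force $\bff=-T\mathbf{R}_b^i\be_3$, where $\be_3=[0\;0\;1]^\top$. A desired trajectory $\mathbf{p}_d$ requires the feedforward force
\begin{equation}
    \feq=\ddot{\mathbf{p}}_d-g\be_3,
\end{equation}
whose size measures how aggressive the trajectory is. The position error $\be_p$, its derivative $\be_v$ and its integral $\be_i$ satisfy
\begin{equation}
    \dot{\be}_i=\be_p,\qquad \dot{\be}_p=\be_v,\qquad \dot{\be}_v=\bff-\feq,
    \label{eq:dyn}
\end{equation}
and we collect them in $\be_a=(\be_p,\be_v,\be_i)$.

The position controller asks for the force $\bff_d=\feq-\mathbf{K}\be_a$. From now on we set
\begin{equation}
    \ba=-\dot{\be}_v,\qquad \bb=\mathbf{K}\be_a .
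\end{equation}
Then $\bff=\feq-\ba$ and $\bff_d=\feq-\bb$. Thus $\bd=\ba-\bb$ is the force error $\bff_d-\bff$, and
\begin{equation}
    \dot{\be}_v=-\mathbf{K}\be_a-\bd .
    \label{eq:closed}
\end{equation}

\section{LQR Position Control}

Let $\mathbf{K}$ be the LQR gain for positive diagonal weights. The three axes then decouple. On an axis with weights $w_p,w_v,w_i$ on the errors and $w_f$ on the force, the gains $k_p,k_v,k_i$ are positive, and the return difference identity~\cite{Kalman1964} reads
\begin{equation}
    k_v^2-2k_p=\frac{w_v}{w_f},\quad
    k_p^2-2k_vk_i=\frac{w_p}{w_f},\quad
    k_i^2=\frac{w_i}{w_f}.
    \label{eq:kalman}
\end{equation}
The LQR gains are therefore exactly the positive gains with
\begin{equation}
    k_v^2>2k_p,\qquad k_p^2>2k_vk_i .
    \label{eq:lqr}
\end{equation}
We call the controller \emph{isotropic} if the weights are the same on all three axes. We assume this until Section~\ref{sec:unequal}.

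For $\omega>0$, write the frequency response of the controller in polar form,
\begin{equation}
    k_p+j(k_v\omega-k_i/\omega)=c(\omega)e^{j\beta(\omega)} .
\end{equation}
The phase $\beta$ increases from $-\pi/2$ to $\pi/2$ with positive derivative, and $c=k_p/\cos\beta$. Let $\omega_\theta$ be the frequency at which $\beta=\theta$, so that $\omega_0^2=k_i/k_v<k_p/4$. Define
\begin{equation}
    \xi(\omega)=\frac{k_p\omega^2}{c(\omega)^2}
    =\frac{k_p}{k_v^2+(k_p^2-2k_vk_i)\omega^{-2}+k_i^2\omega^{-4}} .
\end{equation}
By \eqref{eq:lqr}, $\xi$ is strictly increasing and less than $1/2$. It follows that the loop gain $c/\omega^2$ is strictly decreasing. It equals one at a single frequency $\omega_c$, and $\beta(\omega_c)$ is the phase margin. We denote the loop gain at $\omega_\theta$ by
\begin{equation}
    \Lambda(\theta)=\frac{c(\omega_\theta)}{\omega_\theta^2}
    =\frac{k_p}{\omega_\theta^2\cos\theta}
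    =\frac{\cos\theta}{\xi(\omega_\theta)} .
    \label{eq:Lambda}
\end{equation}

\section{Thrust Laws}

The \emph{tilt error} $\theta$ is the angle between $\bff_d$ and the thrust direction $-\mathbf{R}_b^i\be_3$. A \emph{thrust law} is a function $h:[0,\pi/2)\to(0,\infty)$, applied as
\begin{equation}
    T=h(\theta)\,|\bff_d| ,
    \label{eq:law}
\end{equation}
with $T=0$ when $\bff_d=0$. Table~\ref{tab:laws} lists three laws that we call \emph{standard}. The secant law makes the component of $\bff$ along $\bff_d$ correct, much like the tilt compensation in an altitude controller.

\begin{table}[t]
\centering
\caption{The standard thrust laws.}
\label{tab:laws}
\begin{tabular}{lcccc}
\hline
Law & $h(\theta)$ & $\alpha$ & $\eta(\theta)$ & $|1-e^{j\theta}/h(\theta)|$\\
\hline
projection (pr) & $\cos\theta$ & $0$ & $\cot\theta$ & $\tan\theta$\\
norm (no) & $1$ & $1/2$ & $\frac12\cot(\theta/2)$ & $2\sin(\theta/2)$\\
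secant (se) & $1/\cos\theta$ & $1$ & $\cot\theta$ & $\sin\theta$\\
\hline
\end{tabular}
\end{table}

Fix a tilt bound $\tb\in(0,\pi/2)$. A \emph{motion} is a solution of \eqref{eq:dyn} and \eqref{eq:law} in which $\feq$ is measurable and locally bounded, the attitude is measurable, and $\theta\le\tb$ whenever $\bff_d\ne0$.

Such a bound is what the logarithmic rate controller of~\cite{Johnson2021} provides. Suppose the flight control unit misses its rate command by at most $\delta$. As long as the desired attitude is defined, the logarithmic error $\tilde{\mathbf{r}}$ then obeys $\frac{d}{dt}|\tilde{\mathbf{r}}|\le-k_r|\tilde{\mathbf{r}}|+\delta$ for every thrust law, where $k_r$ is the least eigenvalue of the attitude gain. Moreover $\theta\le|\tilde{\mathbf{r}}|$.

We say that a law \emph{tolerates} $\tb$ if there are $\kappa,\mu>0$ such that every motion satisfies
\begin{equation}
    |\be_a(t)|\le\kappa e^{-\mu t}|\be_a(0)|+\kappa\sup_{[0,t]}|\feq| .
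    \label{eq:iss}
\end{equation}
Its \emph{worst-case gain} $\gamma_h\in[0,\infty]$ is the infimum of those $\gamma$ for which, with some $\kappa$, every motion satisfies
\begin{equation}
    \int_0^\tau|\be_p|^2dt\le\gamma^2\int_0^\tau|\feq|^2dt+\kappa|\be_a(0)|^2
    \label{eq:gain}
\end{equation}
for all $\tau>0$.

For each standard law, substitution in \eqref{eq:zeta} gives
\begin{equation}
    \zeta(1/h(\theta),\theta)=\alpha+j\eta(\theta)
\end{equation}
with the entries of Table~\ref{tab:laws}. The real part is constant, and $\eta$ decreases from $+\infty$. As $\theta$ ranges over $(0,\tb]$, these points fill the vertical ray
\begin{equation}
    \mathcal{R}=\{\alpha+jy \: | \: y\ge\eta(\tb)\}.
\end{equation}

\begin{lemma}
\label{lem:point}
A standard law can produce the force $\bff$ from the command $\bff_d$ with tilt error at most $\tb$ if and only if $\bs=\bff+\alpha\bd$ satisfies
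\begin{equation}
    \bs^\top\bd=0,\qquad |\bs|\ge\eta(\tb)\,|\bd| .
    \label{eq:point}
\end{equation}
\end{lemma}
\begin{proof}
Both conditions hold if $\bd=0$. Otherwise, identify a plane containing $\bff$ and $\bff_d$ with $\mathbb{C}$. The law produces $\bff$ with tilt error $\theta>0$ exactly when $\bff_d=e^{j\theta}\bff/h(\theta)$ for one of the two orientations of the plane. By \eqref{eq:zeta} this is equivalent to $\bff=-(\alpha+j\eta(\theta))\bd$, that is, to $\bs=-j\eta(\theta)\bd$.
\end{proof}

\section{Worst-Case Motions}

We first construct motions that give lower bounds. In this section $h$ is any thrust law, and
\begin{equation}
    \lambda=1/h(\tb).
\end{equation}

\begin{lemma}
\label{lem:spiral}
If $\lambda\ge\Lambda(\tb)$, then $h$ does not tolerate $\tb$ and $\gamma_h=\infty$.
\end{lemma}
\begin{proof}
Take $\feq=0$ and identify the horizontal plane with $\mathbb{C}$. If $s$ is a root of
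\begin{equation}
    \lambda e^{j\tb}s^3+k_vs^2+k_ps+k_i=0,
    \label{eq:char}
\end{equation}
then $s\neq0$, and $\be_i=e^{st}$ satisfies $\bff_d=\lambda e^{j\tb}\bff$. This is a motion with constant tilt error $\tb$. It is therefore enough to find a root with $\operatorname{Re}s\ge0$.

A root lies on the imaginary axis for only two values of $\lambda$. The root $j\omega_{\tb}$ occurs at $\lambda=\Lambda(\tb)$, and the root $-j\omega_{-\tb}$ occurs at the larger value $\Lambda(-\tb)$. Each is simple because $\beta'\ne0$. As $\lambda\to\infty$, two of the roots have arguments tending to $(\pm\pi-\tb)/3$, so they lie in the open right half-plane. At most one root leaves that half-plane as $\lambda$ decreases through $\Lambda(-\tb)$. Hence there is a root with $\operatorname{Re}s>0$ for every $\lambda>\Lambda(\tb)$, and one with $\operatorname{Re}s=0$ at $\lambda=\Lambda(\tb)$.
\end{proof}

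The second construction adds to a circular error a rapid oscillation along the axis of the circle. Its effect is described by the function
\begin{multline}
    M(\lambda)=\min_{\omega>0}\;c(\omega)\Big[\big(\cos\tb-\lambda\xi(\omega)\big)^2\\
    +\big(\lambda\xi(\omega)\,|\tan\beta(\omega)|-\sin\tb\big)_+^2\Big]^{1/2}.
    \label{eq:M}
\end{multline}
The minimum exists because the expression tends to infinity as $\omega\to0$ and as $\omega\to\infty$. Equivalently, $M(\lambda)$ is the minimum of
\begin{equation}
    c(\omega)\,\big|e^{j\tb}-\lambda\xi(\omega)(1+j\tan\psi)\big|
    \label{eq:M2}
\end{equation}
over $\omega>0$ and $|\beta(\omega)|\le\psi<\pi/2$.

\begin{lemma}
\label{lem:lower}
Every thrust law satisfies
\begin{equation}
    \gamma_h\ge\frac{|1-\lambda e^{j\tb}|}{M(\lambda)} .
    \label{eq:lower}
\end{equation}
The right side is a limit of ratios of rms position error to rms feedforward force, along smooth motions with periodic $\mathbf{p}_d$ and constant tilt error $\tb$.
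\end{lemma}
\begin{proof}
Fix $\omega\ne\omega_0$ and $\psi\in[|\beta(\omega)|,\pi/2)$. Put $b=c(\omega)$ and $a=k_p\omega^2/(b\cos\psi)$, so that $a\ge\omega^2$. For each integer $N\ge2$, choose a smooth $2\pi$-periodic function $\sigma_N$ with zero mean and $|\sigma_N|\le1$, such that $|\sigma_N|=1$ outside a fraction $1/N$ of the period. Let $\rho$ be the periodic zero-mean solution of
\begin{equation}
    \dddot{\rho}=\sqrt{a^2-\omega^4}\;\sigma_N(N\omega t),
\end{equation}
and define
\begin{equation}
    \be_i=\begin{bmatrix}\omega^{-1}\sin\omega t&-\omega^{-1}\cos\omega t&\rho\end{bmatrix}^\top .
\end{equation}
This determines $\be_a$, $\ba$, $\bb$ and $\bd$. The third component of $\ba\times\bb$ is the nonzero constant $\omega^2c(\omega)\sin\beta(\omega)$. Hence $\bd$ and the vector $\ba_\perp$ of \eqref{eq:split}, formed at each instant in $\mathbb{R}^3$, never vanish.

Write $\zeta(\lambda,\tb)=\alpha+j\eta$ and choose
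\begin{equation}
    \bs=-\eta|\bd|\frac{\ba_\perp}{|\ba_\perp|},\qquad
    \feq=\ba-\alpha\bd+\bs .
    \label{eq:choice}
\end{equation}
Then \eqref{eq:dyn} holds with $\bff=\bs-\alpha\bd$. As in Lemma~\ref{lem:point}, $\bff_d=\lambda e^{j\tb}\bff$ in the plane of $\bd$ and $\bs$. We have thus built a smooth periodic motion with tilt error $\tb$. By \eqref{eq:split}, it satisfies $|\feq|=|\bd|\,|z-\zeta(\lambda,\tb)|$ at each instant.

The functions $\rho,\dot\rho,\ddot\rho$ are $O(1/N)$. Therefore $|\be_p|\to1$, $|\bb|\to b$ and $\ba^\top\bb\to k_p\omega^2$ uniformly as $N\to\infty$. Also $|\ba|\le a$, with equality outside a fraction $1/N$ of the time. Since $ae^{j\psi}=b\,\xi(\omega)(1+j\tan\psi)$, identity \eqref{eq:identity} shows that the rms value of $\feq$ tends to \eqref{eq:M2} divided by $|1-\lambda e^{j\tb}|$. Applying \eqref{eq:gain} over many periods and taking the infimum over $\omega$ and $\psi$ proves \eqref{eq:lower}. By continuity, excluding $\omega_0$ does not change this infimum.

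It remains to make $\mathbf{p}_d$ periodic. Let $\bs'$ be the vector of length $|\bs|$ along $\ba\times\bb$, and replace $\bs$ by $\bs\cos\delta+\bs'\sin\delta$. This changes neither the length of $\bs$ nor its orthogonality to $\bd$. The third component of $\bs'$ has a fixed sign, so $\feq$ has nonzero mean for all small $\delta\neq0$. Rotating and scaling a motion gives another motion with the same rms ratio, so we can make this mean equal to $-g\be_3$. Then $\ddot{\mathbf{p}}_d$ has zero mean and $\mathbf{p}_d$ can be taken periodic. Finally let $\delta\to0$.
\end{proof}

\section{Tracking with Bounded Tilt Error}

We now show that these lower bounds are exact for the standard laws. Call a motion on the whole real line \emph{square-integrable} if $\be_a$, $\bd$ and $\feq$ belong to $L_2(\mathbb{R})$.

\begin{lemma}
\label{lem:extend}
Suppose that, for a standard law, all square-integrable motions satisfy $\|\be_p\|\le\gamma\|\feq\|$ and $\|\bd\|\le\kappa_0\|\feq\|$. Then the law tolerates $\tb$ and $\gamma_h\le\gamma$.
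\end{lemma}
\begin{proof}
We extend a given motion on $[0,\tau]$ to the real line. For $t>\tau$ take $\feq=\bd=0$, so that $\be_a$ decays exponentially. For $t<-1$ let all signals vanish. The error system \eqref{eq:closed} is controllable from $\bd$, so an input of size $O(|\be_a(0)|)$ steers it from $0$ to $\be_a(0)$ on $[-1,0]$. On this interval choose a measurable $\bs$ orthogonal to $\bd$ with $|\bs|=\eta(\tb)|\bd|$, and set $\feq=\ba-\alpha\bd+\bs$. By Lemma~\ref{lem:point} the result is a square-integrable motion, and
\begin{equation}
    \|\feq\|^2\le\kappa_1|\be_a(0)|^2+\int_0^\tau|\feq|^2dt .
\end{equation}
This gives \eqref{eq:gain}.

Since \eqref{eq:closed} is stable, the bound on $\|\bd\|$ also gives a constant $\kappa_2$ with
\begin{multline}
    |\be_a(\tau)|^2+\int_0^\tau|\be_a|^2dt\\
    \le\kappa_2\Big(|\be_a(0)|^2+\int_0^\tau|\feq|^2dt\Big).
    \label{eq:state}
\end{multline}
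Apply \eqref{eq:state} on $[t,\tau]$, average over $t\in[0,\tau]$, and use \eqref{eq:state} once more to obtain
\begin{equation}
    |\be_a(\tau)|^2\le\frac{\kappa_2^2}{\tau}|\be_a(0)|^2
    +(\kappa_2^2+\kappa_2\tau)\sup_{[0,\tau]}|\feq|^2 .
\end{equation}
Iterating this with $\tau=2\kappa_2^2$, and using \eqref{eq:state} between iterates, proves \eqref{eq:iss}.
\end{proof}

Consider a square-integrable motion under a standard law, with $\be_a\neq0$. Then $\bd\neq0$, because \eqref{eq:closed} is stable. Form $a,b,d,\psi$ and $z$ in $L_2(\mathbb{R})$. Lemma~\ref{lem:point} gives $\langle\bs,\bd\rangle=0$ and $\|\bs\|\ge\eta(\tb)d$. By \eqref{eq:split},
\begin{equation}
    \feq=(x-\alpha)\bd+(\ba_\perp+\bs),
\end{equation}
and the two terms are orthogonal. The second has length at least $(\eta(\tb)-y)_+d$. Hence
\begin{equation}
    \|\feq\|\ge W\triangleq d\,\operatorname{dist}(z,\mathcal{R}).
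    \label{eq:W}
\end{equation}

Define the tilt margins
\begin{equation}
    \theta_{\mathrm{pr}}=\beta\big(\sqrt{k_p}\big),\qquad
    \theta_{\mathrm{no}}=\beta(\omega_c),\qquad
    \theta_{\mathrm{se}}=\frac{\pi}{2}.
    \label{eq:margins}
\end{equation}
Using the second, first and third expressions in \eqref{eq:Lambda} for these three laws, respectively, we find that for $0<\theta<\pi/2$
\begin{equation}
    \theta<\theta_h\iff 1/h(\theta)<\Lambda(\theta).
    \label{eq:equiv}
\end{equation}

\begin{theorem}
\label{thm:exact}
Given an isotropic LQR controller and $0<\tb<\pi/2$, a standard law $h$ tolerates $\tb$ if and only if $\tb<\theta_h$. In that case
\begin{equation}
    \gamma_h=\frac{|1-\lambda e^{j\tb}|}{M(\lambda)},\qquad\lambda=\frac{1}{h(\tb)},
    \label{eq:exact}
\end{equation}
and otherwise $\gamma_h=\infty$. Furthermore, if $\tb>\theta_h$, then every desired trajectory admits a motion with unbounded position error.
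\end{theorem}
\begin{proof}
Let $\tb<\theta_h$. Scale a square-integrable motion with $\be_a\ne0$ so that $\|\be_p\|=1$, and put $\omega=\|\be_v\|$. Integration by parts gives
\begin{align}
    \langle\ba,\bb\rangle&=k_p\omega^2,\\
    b^2&=k_v^2\omega^2+k_p^2-2k_vk_i+k_i^2\|\be_i\|^2 .
\end{align}
It also gives $\omega^2=\langle\ba,\be_p\rangle\le a$ and $1=-\langle\be_v,\be_i\rangle\le\omega\|\be_i\|$. Therefore $(\omega,a,b)$ lies in
\begin{equation}
    \mathcal{G}=\{(\omega,a,b)\:|\:\omega>0,\;a\ge\omega^2,\;b\ge c(\omega)\}.
\end{equation}
We regard $\psi$, $d$, $z$ and $W$ as functions on $\mathcal{G}$ through $\cos\psi=k_p\omega^2/(ab)$. On $\mathcal{G}$ we have
\begin{equation}
    |\beta(\omega)|\le\psi<\frac{\pi}{2},\qquad
    \frac{a\cos\psi}{b}\le\xi(\omega).
    \label{eq:onG}
\end{equation}
These functions are continuous, since $d=0$ would force $\omega_0^2=k_p$.

We first show that $W>0$ on $\mathcal{G}$. By \eqref{eq:onG}, $\omega\le\omega_\psi$, and since $\xi$ is increasing,
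\begin{equation}
    \frac{b}{a}\ge\frac{\cos\psi}{\xi(\omega_\psi)}=\Lambda(\psi).
\end{equation}
If $z\in\mathcal{R}$, then $0<\psi\le\tb$ and $b/a=1/h(\psi)$. This contradicts \eqref{eq:equiv}.

Next we show that $W$ has a minimum. The inequalities $a\ge\omega^2$ and $b\ge k_v\omega$ give
\begin{equation}
    \cos\psi\le\min\Big(\frac{k_p}{b},\frac{k_p}{k_v\sqrt a}\Big).
\end{equation}
As $a+b\to\infty$, it follows that $d\to\infty$ and $|z|^2-x=ab\cos\psi/d^2\to0$. Thus $z$ approaches the circle $|z-\frac12|=\frac12$, which misses $\mathcal{R}$ because $\tb<\pi/2$. The sublevel sets of $a+b$ in $\mathcal{G}$ are compact, since $c(\omega)\to\infty$ as $\omega\to0$. Consequently $W/d$ has a positive lower bound on $\mathcal{G}$, and $W$ attains a positive minimum.

At a minimizer we have $b=c(\omega)$. Otherwise, multiplying $(\omega,a,b)$ by a number slightly less than one would stay in $\mathcal{G}$, fix $z$ and decrease $d$.

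At a minimizer we also have $y\le\eta(\tb)$. Otherwise $W=|n|/d$ nearby, where
\begin{align}
    n&=(1-\alpha)a^2-\alpha b^2+(2\alpha-1)k_p\omega^2\neq0,\\
    d^2&=a^2+b^2-2k_p\omega^2 .
\end{align}
Increase $b$ slightly if $n>0$, and increase $a$ slightly if $n<0$. This stays in $\mathcal{G}$ and increases $d$, and it does not increase $|n|$ because $0\le\alpha\le1$. So $W$ decreases, which is a contradiction.

The point of $\mathcal{R}$ closest to the minimizing $z$ is therefore its endpoint $\zeta(\lambda,\tb)$. By \eqref{eq:identity}, \eqref{eq:M2} and \eqref{eq:onG},
\begin{equation}
\begin{split}
    \min_{\mathcal{G}}W
    &=\frac{c(\omega)\,|e^{j\tb}-\lambda\xi(\omega)(1+j\tan\psi)|}{|1-\lambda e^{j\tb}|}\\
    &\ge\frac{M(\lambda)}{|1-\lambda e^{j\tb}|}.
\end{split}
\end{equation}
By \eqref{eq:W}, both hypotheses of Lemma~\ref{lem:extend} hold, with $\gamma=1/\min W$. Hence the law tolerates $\tb$, and Lemma~\ref{lem:lower} gives the equality \eqref{eq:exact}.

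Now let $\tb\ge\theta_h$. Then \eqref{eq:equiv} and Lemma~\ref{lem:spiral} show that $\tb$ is not tolerated and that $\gamma_h=\infty$. For the last claim, obtain $\bff$ from $\bff_d$ by multiplying the horizontal part by $h(\tb)e^{-j\tb}$ and keeping the vertical part. This satisfies \eqref{eq:point}, so it defines motions for any desired trajectory. The resulting error system is linear. When $\tb>\theta_h$, the proof of Lemma~\ref{lem:spiral} gives it an exponentially growing homogeneous solution. Of two motions that differ by this solution, at least one has unbounded position error.
\end{proof}

Since $\omega_c^2=c(\omega_c)>k_p$, we always have $\theta_{\mathrm{pr}}<\theta_{\mathrm{no}}$. The identities $\cos^2\theta_{\mathrm{pr}}=\xi(\sqrt{k_p})$ and $\cos\theta_{\mathrm{no}}=\xi(\omega_c)$ give $\theta_{\mathrm{pr}}>45^\circ$ and $\theta_{\mathrm{no}}>60^\circ$. The classical LQR guarantee corresponds to the second of these bounds. Theorem~\ref{thm:exact} shows that the norm law keeps its entire phase margin, however the tilt error varies in time.

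Note that this fails for general stabilizing PID gains. Given any $\tb\in(0,\pi/2)$, take $k_p=1$ and $k_i=k_v\cos\tb$. These gains are stabilizing because $k_vk_p>k_i$. Every crossover frequency satisfies $\omega^2=c\ge1$, and hence $\tan\beta\ge k_v(1-\cos\tb)$. The phase margin thus tends to $90^\circ$ as $k_v\to\infty$. However, $\xi(\omega_0)=\cos\tb$, so $M(1)=0$. Lemma~\ref{lem:lower} does not use \eqref{eq:lqr}, and it gives $\gamma_{\mathrm{no}}=\infty$.

\section{Choice of Thrust Law}

Projection minimizes the force error relative to the commanded force. Within the bandwidth of the position loop, however, feedback adjusts $\bff_d$ until $\bff$ is close to $\feq$. What matters there is the error relative to the delivered force, $|\bd|/|\bff|$. This ratio is the last column of Table~\ref{tab:laws} and the numerator of \eqref{eq:exact}, and it is largest for projection. The next lemma shows that the denominator cannot reverse this order.

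\begin{lemma}
\label{lem:mono}
The function $M$ is nonincreasing on $(0,\Lambda(\tb)]$.
\end{lemma}
\begin{proof}
Let $\lambda_1<\lambda_2\le\Lambda(\tb)$, and let $\omega$ attain the minimum in \eqref{eq:M} for $\lambda_1$.

Suppose that $\lambda_1\xi(\omega)\ge\lambda_2\xi(\omega_0)$. Then some $\omega'\in[\omega_0,\omega)$ has $\lambda_2\xi(\omega')=\lambda_1\xi(\omega)$. Both $c$ and $|\tan\beta|$ increase on $[\omega_0,\infty)$. Evaluating \eqref{eq:M} at $\omega'$ therefore gives $M(\lambda_2)\le M(\lambda_1)$.

In the remaining case,
\begin{equation}
    \lambda_1\xi(\omega)<\lambda_2\xi(\omega_0)\le\Lambda(\tb)\xi(\omega_{\tb})=\cos\tb .
\end{equation}
Evaluating \eqref{eq:M} at $\omega_0$ gives
\begin{equation}
\begin{split}
    M(\lambda_2)&\le k_p\big(\cos\tb-\lambda_2\xi(\omega_0)\big)\\
    &\le c(\omega)\big(\cos\tb-\lambda_1\xi(\omega)\big)\le M(\lambda_1).
\end{split}
\end{equation}
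\end{proof}

\begin{theorem}
\label{thm:order}
Given an isotropic LQR controller and $0<\tb<\pi/2$, every thrust law with $h(\tb)\le1$ satisfies
\begin{equation}
    \gamma_h\ge\frac{|1-e^{j\tb}/h(\tb)|}{2\sin(\tb/2)}\,\gamma_{\mathrm{no}} .
    \label{eq:opt}
\end{equation}
The factor is at least one, and exceeds one if $h(\tb)<1$. No such law tolerates $\tb$ if $\tb\ge\theta_{\mathrm{no}}$. Furthermore,
\begin{equation}
    \gamma_{\mathrm{no}}\le\frac{\cos\tb}{\cos(\tb/2)}\,\gamma_{\mathrm{pr}},\qquad
    \gamma_{\mathrm{se}}\le\cos(\tb/2)\,\gamma_{\mathrm{no}},
    \label{eq:chain}
\end{equation}
and no smaller constants are valid for all isotropic LQR controllers.
\end{theorem}
\begin{proof}
Let $\lambda=1/h(\tb)\ge1$. If $\lambda\ge\Lambda(\tb)$, then Lemma~\ref{lem:spiral} applies and \eqref{eq:opt} is trivial. By \eqref{eq:equiv}, this case includes all $\tb\ge\theta_{\mathrm{no}}$. If $\lambda<\Lambda(\tb)$, then Lemmas~\ref{lem:lower} and~\ref{lem:mono} give $\gamma_h\ge|1-\lambda e^{j\tb}|/M(1)$, while Theorem~\ref{thm:exact} gives $\gamma_{\mathrm{no}}=2\sin(\tb/2)/M(1)$. This proves \eqref{eq:opt}. The statement about the factor follows from
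\begin{equation}
    |1-\lambda e^{j\tb}|^2=(\lambda-\cos\tb)^2+\sin^2\tb .
\end{equation}

The first inequality in \eqref{eq:chain} is the case $h=\cos$. The second is trivial if $\tb\ge\theta_{\mathrm{no}}$, and otherwise follows from \eqref{eq:exact} and $M(\cos\tb)\ge M(1)$. For sharpness take $k_p=1$ and $k_i=1/(4k_v)$, and let $k_v\to\infty$. Theorem~\ref{thm:unequal} below shows that both inequalities become equalities in the limit.
\end{proof}

Theorem~\ref{thm:order} needs no continuity or monotonicity of $h$. The secant law does better still, but it asks for more thrust than $|\bff_d|$ and is singular at $90^\circ$.

\section{Unequal Weights}
\label{sec:unequal}

The experiments in~\cite{Johnson2021} weight the vertical axis differently from the horizontal ones. We do not have an exact formula for this case, but we can bound the gain from both sides. Let $\underline{k}$ be the smallest value of $k_p$ over the three axes, and let $\epsilon<1/2$ be the largest value of $k_p/k_v^2$.

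\begin{theorem}
\label{thm:unequal}
Consider an LQR controller with any positive diagonal weights, a standard law $h$, and $\lambda=1/h(\tb)$. If $\cos\tb>\lambda\epsilon$, then the law tolerates $\tb$ and
\begin{equation}
    \frac{|1-\lambda e^{j\tb}|}{\underline{k}\cos\tb}\le\gamma_h\le
    \frac{|1-\lambda e^{j\tb}|}{\underline{k}\,(\cos\tb-\lambda\epsilon)} .
    \label{eq:two}
\end{equation}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:point} and~\ref{lem:extend} and inequality \eqref{eq:W} do not use isotropy. For a square-integrable motion, apply the integrations by parts from Theorem~\ref{thm:exact} to each axis and add. This gives $b\ge\underline{k}\|\be_p\|$ and $\langle\ba,\bb\rangle\le\epsilon b^2$, so that $a\cos\psi\le\epsilon b$.

The point of $\mathcal{R}$ closest to $z$ is $\zeta(1/h(\theta),\theta)$ for some $\theta\in(0,\tb]$. Keeping only the real part in the numerator of \eqref{eq:identity}, we get
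\begin{equation}
    \|\feq\|\ge b\,\frac{\cos\theta-\epsilon/h(\theta)}{|1-e^{j\theta}/h(\theta)|}
    \ge b\,\frac{\cos\tb-\lambda\epsilon}{|1-\lambda e^{j\tb}|}.
\end{equation}
The second step holds because, for each standard law, the numerator decreases and the denominator increases with $\theta$. Also $|\bd|\le(1+\sec\tb)|\feq-\bb|$, so $\|\bd\|$ is bounded by a multiple of $\|\feq\|$. Lemma~\ref{lem:extend} now gives tolerance and the upper bound.

For the lower bound, take an axis with $k_p=\underline{k}$, and let the integral error on it be $\omega_0^{-1}\sin\omega_0t$, using the frequency $\omega_0$ of that axis. The components of $\ba$ and $\bb$ on this axis are $\omega_0^2\cos\omega_0t$ and $\underline{k}\cos\omega_0t$. On a second axis, let the integral error be the periodic zero-mean solution of
\begin{equation}
    \dddot{\rho}=\lambda^{-1}\underline{k}\sin\tb\,\cos(\omega_0t)\,\sigma_N(N\omega_0t).
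\end{equation}
Let the error on the third axis be zero. Define $\feq$ by \eqref{eq:choice}, replacing $\ba_\perp/|\ba_\perp|$ by a measurable unit vector orthogonal to $\bd$ wherever it is undefined. This gives a periodic motion. Again $\rho,\dot\rho,\ddot\rho\to0$ uniformly as $N\to\infty$. By \eqref{eq:identity}, the ratio of the rms values of $\feq$ and $\be_p$ tends to
\begin{equation}
    \frac{|\underline{k}\cos\tb-\lambda\omega_0^2|}{|1-\lambda e^{j\tb}|}.
\end{equation}
Finally, \eqref{eq:lqr} gives $0<\lambda\omega_0^2<\lambda\epsilon\underline{k}<\underline{k}\cos\tb$, and the lower bound follows.
\end{proof}

The ratio of the two bounds in \eqref{eq:two} tends to one in the limit of heavy damping, $\epsilon\to0$. In that limit $\gamma_{\mathrm{no}}/\gamma_{\mathrm{pr}}\to\cos\tb/\cos(\tb/2)$, whether or not the weights are equal.

\section{Numerical Examples}

The simulations in~\cite{Johnson2021} use a mass of 1~kg. The weights $(w_p,w_v,w_i,w_f)$ are $(2,1,10^{-3},0.1)$ on the horizontal axes and $(2,1,0.1,1)$ on the vertical axis. By \eqref{eq:kalman}, the gains $(k_p,k_v,k_i)$ are approximately $(4.569,4.375,0.1)$ and $(1.835,2.161,0.316)$.

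\subsection{Isotropic Gains}

Table~\ref{tab:num} evaluates \eqref{eq:margins} and \eqref{eq:exact} when the horizontal gains are used on all three axes. The laws are close for moderate tilt errors and separate quickly as $\tb$ approaches $\theta_{\mathrm{pr}}$.

\begin{table}[t]
\centering
\caption{Tilt margins, and worst-case gains in $\mathrm{s}^2$.}
\label{tab:num}
\begin{tabular}{lcccc}
\hline
Law & $\theta_h$ & $\tb=30^\circ$ & $\tb=45^\circ$ & $\tb=60^\circ$\\
\hline
projection & $63.8^\circ$ & $0.15$ & $0.31$ & $1.55$\\
norm & $76.9^\circ$ & $0.13$ & $0.24$ & $0.44$\\
secant & $90^\circ$ & $0.13$ & $0.22$ & $0.38$\\
\hline
\end{tabular}
\end{table}

\subsection{The Original Gains}

With the vertical gains restored, $\epsilon\approx0.393$. Theorem~\ref{thm:unequal} shows that the norm law tolerates every $\tb\le66.8^\circ$. The unbounded motion in Theorem~\ref{thm:exact} uses only the two horizontal axes, so it still exists under projection for $\tb\ge63.9^\circ$. For any tilt bound between these two angles, the norm law keeps the error bounded on every trajectory with bounded acceleration, while projection admits an unbounded error on every trajectory, including hover.

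\section{Conclusion}

For isotropic LQR position control, unsaturated thrust and a tilt bound below $90^\circ$, we have found the exact tilt margins and worst-case gains of three thrust laws. In this setting the norm law adopted in~\cite{Johnson2021} is optimal among all laws that scale the thrust down by a function of the tilt error.

The comparison is a worst-case one at a common tilt bound, and does not say that the norm law is better on each trajectory. The motions that approach the worst-case gain may need large forces and rapid attitude changes, so under additional limits on the attitude dynamics \eqref{eq:exact} is only an upper bound. Exact results for unequal weights, and for thrust laws that depend on the full state, remain open.

\end{document}
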